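# Marginal Regression without Sample Splitting: Sharp Thresholds for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal regression ranks variables by their sample covariances with one or several responses. The number of variables to keep can be estimated by entering them in that order and locating the last large drop in the residual sum of squares. Kolar and Liu compute the ranking and the drops on different halves of the sample. We ask when this split is needed.

For Gaussian random designs with any nonsingular covariance, we find the exact law, given the ranking, of the drops that occur after all relevant variables have entered. The randomness of the design damps the selection bias, by a factor $\sqrt{1-R^2}$ when there is one task. This gives finite-sample critical values for testing after a screening step that retains the support.

Suppose that the number of tasks is fixed, the support has size $o(n)$, $p/n\to\infty$ and $\log p=o(\sqrt n)$. Then the split can be dropped for every covariance once the signal-to-noise ratio of the weakest combination of tasks exceeds $n\log(p/n)/(4\log n)$ by a constant factor. This threshold is sharp for every scoring norm. For one task, independent predictors and $p=n^{\omega+o(1)}$ with $\omega>1$, the sharp threshold is $16\log n\,\log(p/n)/(\log\log n)^2$.

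## 1 Introduction

Marginal regression ranks variables by their sample covariance with the response [8, 11]. It needs one pass through the data, which makes it a common first step when the number of variables $p$ far exceeds the sample size $n$. Kolar and Liu [12] extended it to $T$ related tasks by ranking on a norm of the $T$ marginal coefficients.

A ranking does not say how many variables to keep. Genovese, Jin and Wasserman [11] proposed entering the variables into a least squares fit in ranked order, and stopping at the last one that lowers the residual sum of squares by at least $2\sigma^2\log n$. Kolar and Liu use a rule of this form, but rank on one half of the sample and compute the increments on the other. The increments that follow the relevant variables are then chi-squared. The price is that the ranking sees only half of the data. This paper determines when that price has to be paid.

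The answer rests on a feature of random designs. For an irrelevant column $X_j$, both terms of $X_j'y=X_j'X\beta+X_j'\epsilon$ fluctuate. The ranking sees their sum, but once the relevant variables have been regressed out only the second term matters. The first term therefore hides part of the noise from the ranking. We quantify this protection in four steps.

- We give the exact law of the spurious increments, for any nonsingular Gaussian design and any ranking computed from the marginal coefficients (Theorem 1).
- We obtain finite-sample critical values for the irrelevant variables in a screened model that contains the support (Theorem 2). For one task and $k$ retained variables, the worst-case $t$-statistic is asymptotically $\sqrt{2(1-R^2)k\log(p/k)}$, under the growth conditions of Theorem 3.
- For a fixed number of tasks, we bound the largest spurious increment and show that the bound is attained whenever it exceeds the level $2\sigma^2\log n$ of the split rule (Theorem 4). This gives the sharp signal-to-noise ratio above which the split is unnecessary (Corollary 5).
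- For one task, independent predictors and polynomially growing $p$, we find a much lower sharp threshold (Theorem 6). It still diverges, so the unsplit rule fails at every fixed signal-to-noise ratio.

Overfitting after screening goes back to Freedman [10]. Fan, Guo and Hao [7] bound the resulting bias of the variance estimate. Berk et al. [2] give critical values that are valid after any selection. For models of size $k$, the general bound on their constant has leading term $\sqrt{2k\log(p/k)}$, and Bachoc, Blanchard and Neuvial [1] reduce it for nearly orthogonal designs. Lee and Taylor [14] instead condition on the selection event, for one response and a fixed design. Other authors limit the bias by adding noise before selecting [17, 18, 19], and Rasines and Young [17] suggest that this should also reduce the constant of [2]. We show that under a Gaussian design, marginal selection obtains such a reduction without added noise and without any condition on the correlations.

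Several ingredients are borrowed. It is well known that interference between columns acts as extra noise in marginal regression [9]. Conditioning a Gaussian matrix on its product with the response is the device behind Rao's test for additional information [16], and behind Bolthausen's method [3]. Our least favorable design adapts the examples of [1, 2], in which one variable is correlated with many others.

Section 2 describes the law of the increments, and Section 3 gives the thresholds. Proofs are in the Appendix.

## 2 Marginal Regression on a Single Sample

### 2.1 The model and the stopping rule

We observe

$$Y=XB+E\in\mathbb R^{n\times T}.\tag{1}$$

The rows of $X\in\mathbb R^{n\times p}$ are independent $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and $p\ge n$. The entries of $E$ are independent $\mathcal N(0,\sigma^2)$ and independent of $X$. Let $S$ be the set of nonzero rows of $B$, and let $s=|S|$. We call $(\Sigma,B)$ a *design* and put

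$$\mathrm{SNR}=\Lambda_{\min}(B'\Sigma B)/\sigma^2 .$$

For $T=1$, the population coefficient of determination satisfies $1-R^2=1/(1+\mathrm{SNR})$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

The marginal coefficients are $\hat\mu_j=n^{-1}Y'X_j\in\mathbb R^T$. A *marginal ranking* is an ordering $(j_1,\dots,j_p)$ of the variables that is a measurable function of $(Y,X'Y)$. The main example sorts $\Phi(\hat\mu_j)$ in decreasing order for a norm $\Phi$, such as the $\ell_1$, $\ell_2$ and $\ell_\infty$ scores of [12].

For a set $M$, let $H_M$ be the projection onto the columns of $X_M$. Put $N_M=Y'(I-H_M)Y$ and $D=Y'Y$. For $M_k=\{j_1,\dots,j_k\}$ we abbreviate these to $H_k$ and $N_k$. The increments and the unsplit stopping rule are

$$\xi_k=\|(H_k-H_{k-1})Y\|_F^2,\qquad \hat s=\max\{k:\xi_k\ge\tau\},\qquad \hat S=M_{\hat s},$$

with $\max\emptyset=0$. Almost surely $\xi_k=0$ for $k>n$.

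Position $k$ is *spurious* if $S\subseteq M_{k-1}$. Let $\Xi$ be the largest increment at a spurious position. For $s\ge1$, we have $\hat S=S$ exactly when $S$ is ranked first, $\xi_s\ge\tau$ and $\Xi<\tau$. The split rule needs the first two conditions as well. The purpose of the split is to secure the third.

### 2.2 The law of the increments

Moving $S$ to the front of a ranking changes neither $H_{k-1}$ nor $H_k$ at a spurious position. It is therefore enough to study rankings that begin with $S$ and are measurable with respect to

$$\mathcal F=\sigma(X_S,E,X'Y).$$

For $M\supseteq S$ and $j\notin M$, define

$$z_{j|M}=\frac{X_j-X_M\Sigma_{MM}^{-1}\Sigma_{Mj}}{(\Sigma_{jj}-\Sigma_{jM}\Sigma_{MM}^{-1}\Sigma_{Mj})^{1/2}},\qquad a_{j|M}=D^{-1/2}Y'z_{j|M}.$$

For fixed $j$ and $M$, the vector $a_{j|M}$ is $\mathcal N(0,I_T)$ and independent of $(X_M,E)$. It is also $\mathcal F$-measurable, so a ranking can make it large.

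**Theorem 1.** *Consider an $\mathcal F$-measurable ranking that begins with $S$. Put $a_k=a_{j_k|M_{k-1}}$ and $K_k=N_{k-1}^{1/2}D^{-1/2}$. On a possibly enlarged probability space there are $g_k\sim\mathcal N(0,I_T)$ and $w_k\sim\chi^2_{n-k-T+1}$, for $s<k\le n-T$, independent of one another and of $\mathcal F$, such that*

$$N_{k-1}-N_k=\frac{N_{k-1}^{1/2}b_kb_k'N_{k-1}^{1/2}}{\|b_k\|^2+w_k},\qquad b_k=K_ka_k+(I-K_kK_k')^{1/2}g_k.\tag{2}$$

*In particular,*

$$\xi_k=\frac{b_k'N_{k-1}b_k}{\|b_k\|^2+w_k},\qquad \frac{\det N_{k-1}}{\det N_k}-1=\frac{\|b_k\|^2}{w_k}.\tag{3}$$

Selection enters (2) only through the vectors $a_k$, and each is multiplied by $K_k$. For one task, $K_k^2$ is one minus the uncentered sample $R^2$ of the current model.

### 2.3 Testing after screening

Since $K_k$ is observed, the protection can be used without knowing $\Sigma$, $B$ or $\sigma$. Let $\hat M$ be a set of $k\le n-T$ variables chosen as a function of $(Y,X'Y)$. For $j\in\hat M$ put

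$$F_j=\frac{\det N_{\hat M\setminus j}}{\det N_{\hat M}}-1,\qquad \hat\rho_j^2=\Lambda_{\max}(D^{-1}N_{\hat M\setminus j})\le1 .$$

When $T=1$, $(n-k)F_j$ is the square of the usual $t$-statistic $t_j$.

**Theorem 2.** *Let $\delta\in(0,1)$, and let $q$ be the lower $\delta/(3k)$-quantile of $\chi^2_{n-k-T+1}$. With probability at least $1-\delta$, either $S\not\subseteq\hat M$, or every $j\in\hat M\setminus S$ satisfies*

$$\sqrt{qF_j}\le\sqrt T+\sqrt{2\log\frac{3k}{\delta}}+\hat\rho_j\sqrt{2\log\Big\{\frac{3k}{\delta}\binom pk\Big\}}.\tag{4}$$

A union bound over all models would give the last term of (4) without the factor $\hat\rho_j$. The next theorem shows that this factor cannot be improved. From here on, limits are taken as $n\to\infty$ under

$$T\text{ fixed},\qquad s=o(n),\qquad L:=\log(p/n)\to\infty,\qquad \log p=o(\sqrt n).\tag{A}$$

**Theorem 3.** *Assume (A) with $T=1$ and fixed $R^2\in(0,1)$. Let $k<n$ satisfy $k\to\infty$ and $k\log(p/k)=o(n)$. Put $t_{\max}=\max_{j\in\hat M\setminus S}|t_j|$ if $S\subseteq\hat M$, and $t_{\max}=0$ otherwise. For every design and every such rule $\hat M$,*

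$$t_{\max}\le(1+o_P(1))\sqrt{2(1-R^2)\,k\log(p/k)}.$$

*Equality holds for a design with unit variances when $\hat M$ consists of the $k$ variables with the largest $|\hat\mu_j|$.*

The same factor appears in variance estimation. Assume (A), $T=1$ and $k\le n/2$. On the event $S\subseteq M_k$, Lemmas 11 and 12 below show that $\hat\sigma^2=N_k/(n-k)$ satisfies

$$\frac{\sigma^2}{\hat\sigma^2}=1+O_P\Big(\sqrt{\frac{\log n}{n}}+(1-R^2)\frac{k\log(p/k)}{n}\Big).$$

For general selection rules, the bias bound in [7, Theorem 1] is of order $k\log p/n$.

## 3 Sharp Thresholds for the Stopping Rule

### 3.1 Arbitrary covariance

Define

$$\psi(x)=\big(\sqrt{1+x}-\sqrt x\big)^2 .$$

This function decreases from $\psi(0)=1$, and it lies between $1/(4+4x)$ and $1/(4x)$.

**Theorem 4.** *Assume (A), fix $\epsilon\in(0,1)$, and let $\lambda=\lambda_n\ge0$. Put $\Psi=n\,\psi\big(\lambda/(2L)\big)$.*

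*(a) For every design with $\mathrm{SNR}\ge\lambda$ and every marginal ranking,*

$$\mathbb P\big[\Xi\le(1+\epsilon)\,\sigma^2\max\{2\log n,\Psi\}\big]\to1 .$$

*(b) Suppose that $\Psi\to\infty$. For every norm $\Phi$ on $\mathbb R^T$ there is a design with unit variances, $s=T$ and $\mathrm{SNR}\ge\lambda$ with the following property. With probability tending to one, the ranking by $\Phi(\hat\mu_j)$ puts $S$ first and $\Xi\ge(1-\epsilon)\sigma^2\Psi$.*

When $\lambda=o(L)$ we have $\Psi\sim n$. A single irrelevant variable can then absorb nearly all the noise of one task, although the ranking is correct.

Call a threshold $\tau$ *standard* if

$$\tau=(2+o(1))\sigma^2\log n\qquad\text{and}\qquad n\,\mathbb P[\sigma^2\chi^2_T\ge\tau]\to0 .$$

For $T=1$, this covers the threshold $2\sigma^2\log n$ of [11] and the threshold $2\sigma^2\log(4n/\delta)$ of [12] with fixed $\delta$. For any fixed $T$, it covers $\sigma^2(T+2\sqrt{T\log n}+2\log n)$.

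**Corollary 5.** *Assume (A), let $\tau$ be standard, fix $\epsilon\in(0,1)$, and put*

$$\lambda^*=\frac{n\log(p/n)}{4\log n}.$$

*(a) If $\mathrm{SNR}\ge(1+\epsilon)\lambda^*$, then $\mathbb P[\Xi\ge\tau]\to0$ for every design and every marginal ranking.*

*(b) For every norm $\Phi$ there is a design with unit variances and $\mathrm{SNR}\ge(1-\epsilon)\lambda^*$ for which $S$ is ranked first with probability tending to one, but $\mathbb P[\hat S=S]\to0$.*

### 3.2 Independent predictors

The designs in Theorem 4(b) have strongly correlated irrelevant variables. Without correlation much less signal is needed, but a bounded amount is never enough.

**Theorem 6.** *Let $T=1$, $\Sigma=I$, $s=o(n)$ and $p=n^{\omega+o(1)}$ with $\omega>1$. Rank by $|\hat\mu_j|$, and let $\tau=\sigma^2(2\log n+O(1))$. Fix $\epsilon\in(0,1)$ and put*

$$\lambda^\circ=\frac{16\log n\,\log(p/n)}{(\log\log n)^2}.$$

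*If $\mathrm{SNR}\ge(1+\epsilon)\lambda^\circ$, then $\mathbb P[\Xi\ge\tau]\to0$. If $\mathrm{SNR}\le(1-\epsilon)\lambda^\circ$, then $\mathbb P[\hat S=S]\to0$.*

### 3.3 Fixed designs

For arbitrary fixed designs, no signal strength suffices. Take $T=1$, $S=\{1\}$ and $X_1=e_1$. Draw $n^2$ further columns independently and uniformly from the unit sphere of $e_1^\perp$, and let $\beta_1\ge n\sigma$.

With probability tending to one, variable 1 is ranked first. Then

$$\xi_2=\max_{j>1}(X_j'E)^2=(4+o_P(1))\sigma^2\log n ,$$

whatever the value of $\beta_1$. By Fubini's theorem, the unsplit rule with $\tau=2\sigma^2\log n$ overshoots along some deterministic sequence of such designs.

These designs satisfy the hypotheses of Theorem 3 in the preprint [11], which asserts consistency of the unsplit rule. That statement therefore needs a further assumption, or a modification such as the split in [12].

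## 4 Conclusions

Under a Gaussian design, marginal regression is partly protected against reuse of the data, and the protection is measured by the unexplained fraction of the variance. This lowers post-screening critical values at every positive $R^2$. It replaces the sample split in the stopping rule only above the thresholds of Corollary 5 and Theorem 6.

The results have three limitations. The proofs use Gaussian rows. Rankings that divide by the sample norms $\|X_j\|$ are not functions of $(Y,X'Y)$, so they are not covered. Finally, only Theorems 1 and 2 allow the number of tasks to grow. When $T>s$ our SNR is zero, and we have not determined how much protection a particular score, such as $\ell_2$, retains in that case.

## 5 Appendix

We first state the known results that we use, and then give the proofs. We take $\sigma=1$ throughout. Constants $C$ may depend on $T$ and on other fixed parameters. "With high probability" means with probability tending to one.

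### 5.1 Tail bounds

**Lemma 7** ([13]). *For $t\ge0$,*

$$\mathbb P[\chi^2_d\ge d+2\sqrt{dt}+2t]\le e^{-t},\qquad \mathbb P[\chi_d^2\le d-2\sqrt{dt}]\le e^{-t}.$$

**Lemma 8** (Gaussian concentration [4]). *For a standard Gaussian vector $g$, a vector $\mu$, a matrix $A$ and $t\ge0$,*

$$\mathbb P\big[\|\mu+Ag\|>(\|\mu\|^2+\|A\|_F^2)^{1/2}+\|A\|\sqrt{2t}\big]\le e^{-t}.$$

### 5.2 Wishart matrices

Write $W_r(d)$ for the law of $GG'$, where $G$ is an $r\times d$ standard Gaussian matrix.

**Lemma 9** ([5]). *If $\mathcal W\sim W_r(d)$, then with probability at least $1-2e^{-t^2/2}$,*

$$\|\mathcal W-dI\|\le2\sqrt d(\sqrt r+t)+(\sqrt r+t)^2 .$$

**Lemma 10** ([15, Theorem 3.2.11]). *Let $\Gamma$ be a $d\times m$ standard Gaussian matrix with $d\ge m$, and let $O$ be a fixed $r\times m$ matrix with orthonormal rows. Then $(O(\Gamma'\Gamma)^{-1}O')^{-1}\sim W_r(d-m+r)$.*

### 5.3 Proof of Theorem 1

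Let $Z=X_{S^c}-X_S\Sigma_{SS}^{-1}\Sigma_{SS^c}$. It is independent of $(X_S,E)$, and its rows are independent $\mathcal N(0,\Omega)$ for some $\Omega\succ0$. The matrix $U=YD^{-1/2}$ has orthonormal columns, and $\mathcal F=\sigma(X_S,E,U'Z)$. Given $\mathcal F$, the matrix $(I-UU')Z$ is therefore centered Gaussian with covariance $(I-UU')\otimes\Omega$.

Put $z_k=z_{j_k|M_{k-1}}$. Then $z_k=Z\theta_k$, where the $\theta_k$ come from Gram–Schmidt orthonormalization in the inner product $\Omega$, carried out in ranked order. They are $\mathcal F$-measurable and $\Omega$-orthonormal. Hence

$$z_k=Ua_k+\tilde z_k,\tag{5}$$

where, given $\mathcal F$, the $\tilde z_k$ are independent $\mathcal N(0,I-UU')$.

The columns of $X_{M_k}$ span the same space as $X_S,z_{s+1},\dots,z_k$. Condition on $\mathcal F$ and on $\tilde z_l$ for $l<k$. This fixes $H_{k-1}$ and $R=(I-H_{k-1})Y$. We have $R'R=R'Y=N_{k-1}$. This matrix is almost surely invertible, because $[X_M,E]$ has full column rank for every $M$ of size $k-1$. Define

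$$\Pi=I-H_{k-1}-RN_{k-1}^{-1}R',\qquad b_k=N_{k-1}^{-1/2}R'z_k,\qquad w_k=\|\Pi z_k\|^2 .$$

Since $N_{k-1}^{-1/2}R'U=K_k$, (5) shows that $b_k$ is conditionally $\mathcal N(K_ka_k,I-K_kK_k')$.

The projection $\Pi$ has rank $n-k-T+1$ and annihilates both $U$ and $R$. So $w_k$ is conditionally $\chi^2_{n-k-T+1}$ and independent of $b_k$. We can now write $b_k$ as in (2), completing $g_k$ with auxiliary Gaussian coordinates if $I-K_kK_k'$ is singular. The conditional law of $(g_k,w_k)$ does not depend on the past, which gives the asserted independence.

Finally, $H_k-H_{k-1}$ projects onto $(I-H_{k-1})z_k$. This vector has squared length $\|b_k\|^2+w_k$, and $Y'(I-H_{k-1})z_k=N_{k-1}^{1/2}b_k$. This proves (2). Taking traces and determinants gives (3). ∎

### 5.4 Proof of Theorem 2

Fix a set $M\supseteq S$ of size $k$ and $j\in M\setminus S$. The matrix $K=N_{M\setminus j}^{1/2}D^{-1/2}$ is a function of $(X_{M\setminus j},E)$, so it is independent of $a=a_{j|M\setminus j}$. Apply Lemma 8 to each of the at most $k\binom pk$ pairs $(M,j)$. With probability at least $1-\delta/3$, all of them satisfy

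$$\|Ka\|\le\|K\|_F+u,\qquad u=\|K\|\sqrt{2\log\Big\{\frac{3k}{\delta}\binom pk\Big\}}.\tag{6}$$

Now fix $r\le k-s$. On the event $S\subseteq\hat M$, rank $S$ first and the rest of $\hat M$ next, placing the $r$-th smallest element $j$ of $\hat M\setminus S$ in position $k$. Off that event, use any fixed ranking that begins with $S$.

Theorem 1 applies to this ranking. On the event $S\subseteq\hat M$ it gives $F_j=\|b_k\|^2/w_k$ and $\|K_k\|=\hat\rho_j$. By the recursion (2), $g_k$ is independent of $(K_k,a_k)$. So with probability at least $1-2\delta/(3k)$, we have $w_k\ge q$ and

$$\|b_k\|\le\big(\|K_ka_k\|^2+T-\|K_k\|_F^2\big)^{1/2}+\sqrt{2\log(3k/\delta)}.$$

By (6) and $\|K_k\|_F\le\sqrt T$, the first term is at most $\sqrt T+u$. A union bound over $r$ completes the proof. ∎

### 5.5 Residual matrices along a ranking

In this subsection (A) holds, and the ranking is $\mathcal F$-measurable and begins with $S$. We write

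$$m=k-s,\qquad d=n-k,\qquad A_k=\sum_{l=s+1}^k\|a_l\|^2,\qquad d_1=\lceil\sqrt{\log n}\,\rceil .$$

**Lemma 11.** *With high probability, for all $s<k\le n$,*

$$A_k\le(2+CL^{-1/2})\,m\log(ep/m)\le(2+CL^{-1/2})(mL+n).$$

*Proof.* If $J=M_k\setminus S$, then $A_k=\|U'Z_J\Omega_{JJ}^{-1/2}\|_F^2$. For a fixed set $J$ of size $m$, this quantity is $\chi^2_{Tm}$. There are at most $(ep/m)^m$ such sets, and $\log(ep/m)\ge L$.

Apply Lemma 7 with $t=(1+L^{-1/2})\,m\log(ep/m)$. The total failure probability is at most $\sum_{m\ge1}e^{-m\sqrt L}$, which tends to zero. The second inequality uses $m\log(en/m)\le n$. ∎

**Lemma 12.** *Suppose that $\mathrm{SNR}\ge\lambda$, and put $\rho^2=1/(1+\lambda)$ and*

$$\varepsilon_k=C\Big(\sqrt{\frac{\log d}{d}}+\frac{\rho^2m}{n}\Big).$$

*With high probability, for all $s\le k\le n-d_1$,*

$$(1-\varepsilon_k)I\preceq d\,N_k^{-1}\preceq\Big(1+\varepsilon_k+\frac{C\rho^2A_k}{n}\Big)I,\tag{7}$$

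*and $|w_k/d-1|\le\varepsilon_k$ when $k>s$.*

*Proof.* The claim about $w_k$ follows from Lemma 7 with $t=2\log d$, since $\sum_{d\ge d_1}d^{-2}\to0$.

We have $N_s\sim W_T(n-s)$, and $D$ is Wishart with $n$ degrees of freedom and scale $I+B'\Sigma B$. By Lemma 9, with high probability,

$$\|N_s-(n-s)I\|\le C\sqrt{n\log n},\qquad D\succeq(1-o(1))\,n\rho^{-2}I.\tag{8}$$

This proves (7) for $k=s$. It also shows that $K=K_{s+1}$ satisfies $\|K\|^2\le2\rho^2$.

Fix $k>s$. Choose an $\mathcal F$-measurable orthonormal basis of the range of $I-H_s$ that starts with the columns of $(I-H_s)YN_s^{-1/2}$. The other basis vectors are orthogonal to $Y$. By (5), the coordinates of $(I-H_s)[z_{s+1},\dots,z_k]$ in this basis are

$$\begin{pmatrix}Q\\ \Gamma\end{pmatrix},\qquad Q=K\mathbf a+\Delta G,\qquad \Delta=(I-KK')^{1/2},\qquad \mathbf a=[a_{s+1},\dots,a_k].$$

Here $G$ and $\Gamma$ are standard Gaussian matrices of sizes $T\times m$ and $(n-s-T)\times m$, independent of each other and of $\mathcal F$. Thus

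$$N_k=N_s^{1/2}\{I-Q(Q'Q+\Gamma'\Gamma)^{-1}Q'\}N_s^{1/2},$$

and the Woodbury identity gives

$$N_k^{-1}=N_s^{-1/2}\{I+Q(\Gamma'\Gamma)^{-1}Q'\}N_s^{-1/2}.\tag{9}$$

Condition on $Q$, and apply Lemmas 10 and 9 with the rows of $O$ spanning the row space of $Q$. With probability at least $1-2d^{-2}$,

$$\Big(1-C\sqrt{\tfrac{\log d}{d}}\Big)QQ'\preceq d\,Q(\Gamma'\Gamma)^{-1}Q'\preceq\Big(1+C\sqrt{\tfrac{\log d}{d}}\Big)QQ'.\tag{10}$$

Let $P$ be the projection onto the row space of $\mathbf a$. It is $\mathcal F$-measurable and has rank at most $T$, and

$$QQ'=QPQ'+\Delta G(I-P)G'\Delta .$$

By Lemma 9, on the event (8) and outside a further event of probability $Cn^{-2}$,

$$0\preceq QPQ'\preceq(4\rho^2A_k+C\log n)I,$$

$$\|\Delta G(I-P)G'\Delta-mI\|\le2\rho^2m+C\sqrt{n\log n}.$$

Substitute these bounds, (8) and (10) into (9), and use $d+m=n-s\ge n/2$. This gives (7). The failure probabilities sum to $o(1)$ over $k$. ∎

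We record a consequence for later use. Let $h_d(u)=u\sqrt{d/(d+u^2)}$. This function is increasing and 1-Lipschitz, with $h_d(u)\le u$ and $h_d(cu)\le c\,h_d(u)$ for $c\ge1$.

If $\lambda\to\infty$, then $\varepsilon_k\to0$ uniformly in $k$. By (3), (7) and (8), with high probability all $s<k\le n-d_1$ then satisfy

$$\sqrt{\xi_k}\le(1+C\varepsilon_k)\big\{h_d(\|K_ka_k\|)+\|g_k\|\big\},\qquad \|K_k\|^2\le(1+o(1))\frac{\rho^2d}{n}.\tag{11}$$

Since $N_{k-1}-N_k$ has rank at most one, we always have $\xi_k\le\|N_{k-1}\|$. The remaining positions $k>n-d_1$ therefore satisfy

$$\xi_k\le\|N_{n-d_1}\|\le2d_1=o(\log n).\tag{12}$$

### 5.6 A least favorable design

**Lemma 13.** *Assume (A) and fix a norm $\Phi$. Let $\lambda$ be bounded away from zero, and let $m\to\infty$ with $m\le n$. There is a design with unit variances, $S=\{1,\dots,T\}$ and $B'\Sigma B=\lambda I$ for which the ranking by $\Phi(\hat\mu_j)$ has the following properties. Call the variables $T<j<p$ ordinary.*

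*(i) With high probability $S$ is ranked first. The number of ordinary variables ranked ahead of variable $p$ is $(1+o_P(1))m$.*

*(ii) Let $J_l$ be the set of the $l$ highest ranked ordinary variables. Uniformly in $1\le l\le3m$,*

$$\|a_{p|S\cup J_l}\|^2\ge(1-o_P(1))\,2l\log(p/m).$$

*Proof.* A convex function has a second-order expansion at almost every point, by Alexandrov's theorem [6]. By homogeneity, there are a unit vector $v$ and a vector $\gamma$ such that

$$\Phi(v+h)=\gamma'(v+h)+O(\|h\|^2)\quad\text{as }h\to0.\tag{13}$$

For an $\ell_q$ norm, any $v$ with distinct positive coordinates will do.

Fix $\theta\in(0,1/2]$ with $\theta\Phi(v)\le\frac12\min_i\Phi(e_i)$. Define $t$ by $(p-T-1)\,\mathbb P[\mathcal N(0,1)>t]=m$. Then $t^2\sim2\log(p/m)$, $t\to\infty$ and $t=o(n^{1/4})$. Put

$$c=n^{-1/4},\qquad r=\sqrt{\frac{\lambda}{1+\lambda}}\;\frac{\Phi(v)}{\|\gamma\|},\qquad \theta_*=\theta+\frac{ct}{r\sqrt n}.$$

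Let the columns of $X_S$ and the vectors $f_0$ and $f_j$, $T<j<p$, be independent $\mathcal N(0,I_n)$. Set $B_S=\sqrt\lambda I$, $V=X_Sv$, and

$$X_j=\theta V+\alpha f_0+cf_j\quad(T<j<p),\qquad X_p=\theta_*V+\alpha_*f_0 .$$

Choose $\alpha,\alpha_*>0$ to give unit variances. Then $\Sigma\succ0$ and $\alpha_*-\alpha=O(c^2)$.

For $i\in S$ we have $\hat\mu_i=\sqrt\lambda\,(e_i+O_P(n^{-1/2}))$. Also $\max_j\|Y'f_j\|=O_P(\sqrt{n\lambda\log p})$ and $c\sqrt{\log p}\to0$. So, uniformly in $j\notin S$,

$$\hat\mu_j=\sqrt\lambda\,\big(\theta v+O_P(n^{-1/2})\big).$$

By the choice of $\theta$, $S$ is ranked first with high probability. By (13), $\Phi(\hat\mu_j)=\gamma'\hat\mu_j+O_P(\sqrt\lambda/n)$ uniformly in $j\notin S$.

Let $u=Y\gamma/\|Y\gamma\|$ and $\zeta_j=f_j'u$. The $\zeta_j$, including $\zeta_0$, are independent standard normal. Corresponding entries of $V$ and $Y\gamma$ have correlation $r$, so $V'u=r\sqrt n+O_P(1)$. Since $\|Y\gamma\|$ is of order $\sqrt{n\lambda}$, we obtain, uniformly over ordinary $j$,

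$$\begin{aligned}\frac{n\{\Phi(\hat\mu_j)-\Phi(\hat\mu_p)\}}{c\|Y\gamma\|}&=\zeta_j-\frac{\theta_*-\theta}{c}V'u-\frac{\alpha_*-\alpha}{c}\zeta_0+O_P\Big(\frac1{c\sqrt n}\Big)\\&=\zeta_j-t+O_P(n^{-1/4}).\end{aligned}\tag{14}$$

Choose $\delta_n$ with $n^{-1/4}\ll\delta_n\ll1/t$. The numbers of ordinary $j$ with $\zeta_j>t+\delta_n$ and with $\zeta_j>t-\delta_n$ are both binomial with mean $(1+o(1))m$. Together with (14), this proves (i).

With high probability, more than $3m$ ordinary variables have $\zeta_j>t-\frac12$. By (14), every $j\in J_l$ with $l\le3m$ then has $\zeta_j\ge t-1$.

The combination $cf_0-\alpha\sum_{j\in J_l}f_j$ lies in the span of $X_S$, $X_{J_l}$ and $X_p$. It is uncorrelated with $X_S$ and $X_{J_l}$, and positively correlated with $X_p$. Hence

$$z_{p|S\cup J_l}=\frac{cf_0-\alpha\sum_{j\in J_l}f_j}{\sqrt{c^2+\alpha^2l}} .$$

Because $u$ is a unit vector in the column space of $Y$,

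$$\|a_{p|S\cup J_l}\|\ge|u'z_{p|S\cup J_l}|\ge\frac{\alpha l(t-1)-c|\zeta_0|}{\sqrt{c^2+\alpha^2l}}=(1-o_P(1))\,t\sqrt l .$$

This proves (ii). ∎

### 5.7 Proof of Theorem 3

For the upper bound, apply Theorem 2 with $\delta=1/k$. By Lemma 7, $q/(n-k)\to1$. If $S\subseteq\hat M$ and $j\in\hat M\setminus S$, then

$$\hat\rho_j^2\le N_S/D=(1+o_P(1))(1-R^2).$$

Moreover, $\log\{3k^2\binom pk\}\sim k\log(p/k)$, and the first two terms of (4) are $o(\sqrt k)$. The upper bound follows.

For equality, use Lemma 13 with $\lambda=R^2/(1-R^2)$ and $m=k/2$. With high probability $\hat M=S\cup J_{k-2}\cup\{p\}$. Reorder $\hat M$ so that variable $p$ is in position $k$, and apply Theorem 1.

By Lemma 11, $A_{k-1}=o_P(n)$, so Lemma 12 gives $K_k^2\to1-R^2$ in probability. By Lemma 13(ii),

$$|b_k|\ge(1-o_P(1))\sqrt{2(1-R^2)k\log(p/k)}-|g_k| .$$

Since $t_p^2=(n-k)b_k^2/w_k$ and $w_k/(n-k)\to1$ in probability, the result follows. ∎

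### 5.8 Proof of Theorem 4

Put $x=\lambda/(2L)$. For $x>0$ and $\kappa\in[0,1]$,

$$\frac{\kappa(1-\kappa)}{x+\kappa}=1+2x-(x+\kappa)-\frac{x(1+x)}{x+\kappa}\le\psi(x).\tag{15}$$

Equality holds at $\kappa_x=\sqrt{x(1+x)}-x$, which increases from $0$ to $1/2$ with $x$.

**Part (a).** Move $S$ to the front of the ranking. By passing to subsequences, we may assume that either $x\to0$ or $x$ is bounded away from zero.

If $x\to0$, then $\Xi\le\|N_s\|=(1+o_P(1))n$ and $\Psi\sim n$, so the claim holds.

Suppose that $x$ is bounded away from zero. Then $\lambda\to\infty$ and $n/x\le C\Psi$. By (12), we need only consider $k\le n-d_1$. Put $\kappa=k/n$. Lemma 11 gives $\|a_k\|^2\le2nL(\kappa+\eta)$ with $\eta=CL^{-1/2}\to0$. By (11),

$$\|K_ka_k\|^2\le(1+o(1))\,d(\kappa+\eta)/x .$$

Applying (15) at the point $(\kappa+\eta)/(1+\eta)$, we get

$$h_d(\|K_ka_k\|)^2\le(1+o(1))\,n\,\frac{(1-\kappa)(\kappa+\eta)}{x+\kappa+\eta}\le(1+o(1))\Psi.\tag{16}$$

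It remains to show that the two terms in (11) are never large at the same position. Let

$$\mathcal K=\{s<k\le n-d_1:\|a_k\|^2>\lambda/\log^2n\}.$$

By Lemma 11, with high probability $|\mathcal K|\le3nL\log^2n/\lambda\le C\Psi\log^2n$. The set $\mathcal K$ is $\mathcal F$-measurable, so it is independent of the $g_k$. Therefore

$$\max_{k\in\mathcal K}\|g_k\|^2=O_P\big(\log(2+\Psi\log^2n)\big)=o_P(\Psi+\log n).$$

By (11) and (16),

$$\max_{k\in\mathcal K}\xi_k\le\Psi+o_P(\Psi+\log n).\tag{17}$$

For $k\notin\mathcal K$, (11) gives

$$\sqrt{\xi_k}\le(1+C\varepsilon_k)\big(\|g_k\|+2/\log n\big).\tag{18}$$

Since $\max_k\|g_k\|^2\le(2+o_P(1))\log n$, part (a) follows.

**Part (b).** Choose $x_0>0$ with $\psi(x_0)\ge1-\epsilon/2$. Replacing $\lambda$ by $\max\{\lambda,2x_0L\}$ multiplies $\Psi$ by a factor of at least $1-\epsilon/2$. So we may assume that $x\ge x_0$, provided we show that $\Xi\ge(1-o_P(1))\Psi$.

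Use Lemma 13 with $m=\kappa n$ and $\kappa=\kappa_x$. Let $k$ be the position of variable $p$. It is $\mathcal F$-measurable, it is spurious with high probability, and $k=(1+o_P(1))\kappa n$. Lemma 13(ii) and Lemma 11 give

$$(1-o_P(1))\,2\kappa nL\le\|a_k\|^2\le A_k\le(1+o_P(1))\,2\kappa nL .$$

It follows that $A_{k-1}=o_P(nL)=o_P(n\lambda)$. By Lemma 12, $N_{k-1}/n=(1-\kappa)I+o_P(1)$. Also $D/(n\lambda)=I+o_P(1)$. Hence

$$\|K_ka_k\|^2=(1+o_P(1))\,\frac{n\kappa(1-\kappa)}{x},$$

and $n\kappa(1-\kappa)/x\ge\Psi\to\infty$. Since $g_k=O_P(1)$, the same asymptotics hold for $\|b_k\|^2$. Finally, $w_k=(1+o_P(1))(1-\kappa)n$. By (3) and the equality case of (15),

$$\xi_k=(1+o_P(1))\,n\,\frac{\kappa(1-\kappa)}{x+\kappa}=(1+o_P(1))\Psi .$$

This completes the proof. ∎

### 5.9 Proof of Corollary 5

For $\lambda=(1\pm\epsilon)\lambda^*$ we have $x\to\infty$ and

$$\Psi\sim\frac{n}{4x}=\frac{2\log n}{1\pm\epsilon}.$$

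Part (b) now follows from Theorem 4(b), applied with $\epsilon/2$.

For part (a), with high probability (12) and (17) exclude an exceedance of $\tau$ at positions $k>n-d_1$ and at positions in $\mathcal K$. Among the positions with $d\le\sqrt n$ we have $\max\|g_k\|^2\le(1+o_P(1))\log n$, so (18) excludes those as well.

At all other positions $\varepsilon_k=o(n^{-1/5})$. By (18), $\xi_k\ge\tau$ then requires $\|g_k\|\ge\sqrt\tau-3/\log n$. As $u\to\infty$, the tail $\mathbb P[\|g_k\|\ge u]$ is asymptotic to a constant times $u^{T-2}e^{-u^2/2}$. The required event therefore has probability $(1+o(1))\mathbb P[\chi^2_T\ge\tau]=o(1/n)$. A union bound finishes the proof. ∎

### 5.10 Proof of Theorem 6

Move $S$ to the front of the ranking, and put $\rho^2=1/(1+\mathrm{SNR})$. Here $L\sim(\omega-1)\log n$. The quantity $|a_{s+m}|$ is the $m$-th largest absolute value among $p-s$ independent standard normal variables. For any deterministic sequence $1\le m\le n$,

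$$a_{s+m}^2=(2+o_P(1))\log(p/m).\tag{19}$$

Put $\nu=\rho\sqrt{L\log n}$. The two hypotheses of the theorem give, respectively,

$$2\nu\le\frac{\log\log n}{2\sqrt{1+\epsilon}}\qquad\text{and}\qquad 2\nu\ge(1-o(1))\frac{\log\log n}{2\sqrt{1-\epsilon}}.\tag{20}$$

**Strong signal.** In this case $\rho^2=o(1/\log n)$ and $\rho\max_k|a_k|=o_P(1)$. Fix a small $\eta>0$.

At most $2n^{1-\eta}+1$ positions $k\le n$ have $k-s\le n^{1-\eta}$ or $d\le n^{1-\eta}$. With high probability, $g_k^2\le(2-\eta)\log n$ at all of them with $k\le n-d_1$. So (11) and (12) exclude an exceedance there.

At the other positions, $\varepsilon_k=o(1/\log n)$, and (19) gives $a_k^2\le(2+o_P(1))(L+\eta\log n)$. By (11), on an event of high probability, an exceedance requires

$$|g_k|\ge\sqrt{2\log n}-\frac{2(1+C\eta)\nu+C}{\sqrt{2\log n}} .$$

The expected number of $k\le n$ satisfying this inequality is at most $C(\log n)^{-1/2}e^{2(1+C\eta)\nu}$. By (20), this tends to zero when $\eta$ is small enough.

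**Weak signal.** If the original ranking does not begin with $S$, then $\hat S\ne S$. It therefore suffices to find an exceedance after position $s$ in the rearranged ranking.

Let $m=o(n)$ satisfy $\rho^2m\log^2n=O(n)$. With high probability $A_{s+m}\le3m\log p$. Lemma 12 then gives, uniformly over $s<k\le s+m$,

$$N_{k-1}/d=1+O(1/\log n),\qquad w_k/d=1+O(1/\log n),\qquad K_k=(1+o_P(1))\rho .$$

By (3), there is a constant $C$ such that $b_k^2\ge2\log n+C$ implies $\xi_k\ge\tau$ at these positions.

The variables $\operatorname{sign}(a_k)g_k$ are independent standard normal. Let $g^*$ be their maximum over $s<k\le s+m$. At the maximizing position,

$$|b_k|\ge K_k|a_{s+m}|+\sqrt{1-K_k^2}\;g^*.\tag{21}$$

By passing to subsequences, assume that $\rho\to\rho_\infty\in[0,1]$.

If $\rho_\infty>0$, take $m=\lceil n^{1-\rho_\infty^2}\rceil$. By (19) and (21),

$$\frac{|b_k|}{\sqrt{2\log n}}\ge\rho_\infty\sqrt{\omega-1+\rho_\infty^2}+1-\rho_\infty^2-o_P(1).$$

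The constant on the right exceeds one because $\omega>1$, so an exceedance occurs with high probability.

If $\rho_\infty=0$, take $m=\lfloor n/\nu^2\rfloor$. This choice is admissible, and $\log m\sim\log n$, because $\nu\to\infty$ and $\nu=O(\log n)$. The classical expansion of a Gaussian maximum is

$$g^*=\sqrt{2\log m}-\frac{\log\log m+O_P(1)}{2\sqrt{2\log m}} .$$

We also have $\log(n/m)=o(\nu)$, $\rho^2\log n=o(\nu)$ and $|a_{s+m}|\ge(1-o_P(1))\sqrt{2L}$. Substituting into (21) gives

$$\sqrt{2\log n}\,\big(|b_k|-\sqrt{2\log n}\big)\ge(2-o_P(1))\nu-\tfrac12\log\log n .$$

By (20), the right side tends to infinity in probability. So $b_k^2-2\log n\to\infty$ in probability, and again an exceedance occurs with high probability. ∎

## References

[1] F. Bachoc, G. Blanchard, and P. Neuvial. On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics*, 12, 2018. arXiv:1804.07566.

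[2] R. Berk, L. Brown, A. Buja, K. Zhang, and L. Zhao. Valid post-selection inference. *Annals of Statistics*, 41(2):802–837, 2013.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Communications in Mathematical Physics*, 325:333–366, 2014.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 1:317–366, 2001.

[6] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[7] J. Fan, S. Guo, and N. Hao. Variance estimation using refitted cross-validation in ultrahigh dimensional regression. *JRSS: B*, 74(1):37–65, 2012. arXiv:1004.5178.

[8] J. Fan and J. Lv. Sure independence screening for ultrahigh dimensional feature space. *JRSS: B*, 70(5):849–911, 2008.

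[9] A. K. Fletcher, S. Rangan, and V. K. Goyal. Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Transactions on Information Theory*, 55(12):5758–5772, 2009.

[10] D. A. Freedman. A note on screening regression equations. *The American Statistician*, 37(2):152–155, 1983.

[11] C. Genovese, J. Jin, and L. Wasserman. Revisiting marginal regression. arXiv:0911.4080, 2009.

[12] M. Kolar and H. Liu. Marginal regression for multitask learning. In *AISTATS*, 2012, with supplementary appendix.

[13] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 28(5):1302–1338, 2000.

[14] J. D. Lee and J. E. Taylor. Exact post model selection inference for marginal screening. In *NIPS*, 2014. arXiv:1402.5596.

[15] R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[16] C. R. Rao. *Linear Statistical Inference and Its Applications*. Wiley, second edition, 1973.

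[17] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110, 2023. arXiv:2102.02159.

[18] X. Tian and J. Taylor. Selective inference with a randomized response. *Annals of Statistics*, 46(2):679–710, 2018.

[19] T. Zrnic and M. I. Jordan. Post-selection inference via algorithmic stability. *Annals of Statistics*, 51, 2023. arXiv:2011.09462.
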